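# Transpose-free methods for structured linear systems: a square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear systems are considered whose matrix $A$ lies in a known semialgebraic family of dimension $L$ and is accessible only through matrix–vector products. It is shown that, in exact arithmetic, $k=\lfloor(1+\sqrt{8L+1})/2\rfloor$ products with $A$, and none with $A^{\mathrm T}$, give with probability one a preconditioner with which GMRES solves every consistent system in two steps. The size, rank and condition number of $A$ play no role. For every $L$, the number $k$ is optimal in the worst case over families. A least-squares solution of an inconsistent system instead takes $L+1$ products with $A$ in the worst case, and $\lfloor L/(s+1)\rfloor$ or one more if $s$ products with $A^{\mathrm T}$ are permitted. For square matrices near a linear or finite family, backward error bounds that allow inexact products are proved. Only products are counted. The remaining work is polynomial for linear families, but can be very large in general.

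*AMS classification:* 65F08; 65F10; 65F20; 68Q17

*Keywords:* Transpose-free methods; Preconditioning; Singular linear systems; Matrix–vector complexity

## 1. Introduction

Many linear systems

$$Ax=b,\qquad A\in\mathbb R^{n\times m},\quad 0\ne b\in\mathbb R^n, \tag{1.1}$$

come with a routine for the *forward products* $v\mapsto Av$, but with no access to the entries of $A$ or to the *transposed products* $z\mapsto A^{\mathrm T}z$. The GMRES method of Saad and Schultz [15] needs only forward products. With a right preconditioner $M\in\mathbb R^{m\times n}$, its $j$th iterate minimizes $\|b-Ax\|$ over

$$x\in M\,\mathrm{span}\{b,\,AMb,\,\dots,\,(AM)^{j-1}b\}. \tag{1.2}$$

Calvetti, Lewis and Reichel [5], following Brown and Walker [4], examined when iterations of this kind solve singular and inconsistent systems. They record a question of Plemmons: can a least-squares solution be computed iteratively without the transpose? Their answer, for a matrix with $m$ independent columns, uses enough products to read the whole matrix.

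Such a cost is now known to be unavoidable in general. Dereziński, Epperly and Meyer [9] show that even orthogonal systems of order $n$ require $n$ forward products. Halikias, Hochstenbach and Townsend [12] give related obstructions for least-squares problems.

Matrices in applications, however, usually depend on far fewer than $nm$ parameters. We assume that $A$ is an unknown member of a known semialgebraic set $\mathcal V\subset\mathbb R^{n\times m}$ of dimension at most $L$, and call $\mathcal V$ an *$L$-parameter family*. Sparse matrices with known or unknown pattern form such families, as do Toeplitz, hierarchical and butterfly matrices. So do their sums, products and inverses.

The usual way to exploit structure is to recover or approximate the matrix by probing [6,7,13]. For general families, Amsel et al. [1] find a near-best approximation among $N$ matrices from $O(\log N)$ forward products. They reduce this to about $\sqrt{\log N}$ products, and to about $\sqrt L$ for linear families, up to logarithmic factors. Their reduction uses the transpose, and for recovery it has to.

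**Example 1.1.** Let $A=A_0+uw^{\mathrm T}$ and $A_0$ be nonsingular, with $A_0$ and $u\neq0$ known and $w\in\mathbb R^n$ unknown. Here $L=n$. A forward product reveals one linear functional of $w$, so recovering $A$ takes $L$ of them. Yet GMRES with $M=A_0^{-1}$ terminates in two steps.

The present paper shows that every family behaves somewhat like this example. Each random product either fixes many parameters or confines the remaining uncertainty to a few rows, in a suitable basis. Define $k=k(L)$ by

$$\frac{k(k-1)}2\le L<\frac{k(k+1)}2,\qquad\text{so that}\qquad k\le\sqrt{2L}+1. \tag{1.3}$$

Our main result is that $k$ forward products yield, with probability one, an explicit matrix $M$ such that

$$(I-AM)^2A=0. \tag{1.4}$$

Each consistent system can then be solved with one further product. For instance, if $A$ can be applied by a linear algorithm with $O(n\log n)$ operations, then $O(\sqrt{n\log n})$ forward products suffice, even when that algorithm is unknown. To our knowledge, no transpose-free bound of order below $\min\{L,m\}$ was previously available for general families, even linear ones.

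Section 2 constructs $M$. Section 3 shows that $k$ cannot be reduced, and that for a consistent system the transpose saves at most two products in the worst case over families. Section 4 gives backward error bounds for inexact products and inexact structure. Section 5 answers Plemmons' question for $L$-parameter families: the square-root law extends to least-squares problems with a range symmetric matrix, but in general one extra equation can raise the cost to $L+1$. Concluding remarks are in Section 6.

We end this section with conventions. A *method* knows the family and $b$. It may be adaptive and randomized, and may perform any Borel measurable computation. Arithmetic is exact, except for the products in Section 4. We write $\mathcal R(A)$, $\mathcal N(A)$ and $A^\dagger$ for the range, null space and pseudoinverse, and put $x^\dagger=A^\dagger b$. A square matrix is *range symmetric* if $\mathcal R(A)=\mathcal R(A^{\mathrm T})$. The Euclidean and spectral norms are denoted by $\|\cdot\|$ and the Frobenius norm by $\|\cdot\|_F$. A *Gaussian* vector or matrix has independent standard normal entries. Whenever a subspace $\mathcal U\subset\mathbb R^n$ has been chosen, $P$ is the orthogonal projector onto $\mathcal U^\perp$.

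## 2. A transpose-free preconditioner for consistent systems

We use three standard facts about semialgebraic sets; see [2, Chapters 2 and 9] and [10].

* **(F1)** The points near which a semialgebraic set of dimension $p$ fails to be a $C^1$ submanifold of dimension $p$ form a semialgebraic subset of dimension less than $p$. In particular, a semialgebraic subset of $\mathbb R^m$ differs from its interior by a null set.
* **(F2)** For a continuous semialgebraic map on a set of dimension at most $p$, the image points whose fiber has dimension at least $i\ge0$ form a semialgebraic set of dimension at most $p-i$.
* **(F3)** Sets defined by first-order formulas over the real field are semialgebraic. Dimension and the property in (F1) can be expressed by such formulas, uniformly in parameters.

The construction rests on the following lemma. It holds for every member of the family, not only for generic ones.

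**Lemma 2.1.** *Let $\mathcal V\subset\mathbb R^{n\times m}$ be nonempty and semialgebraic. There is a rule that assigns to a pair $(v,w)$ a subspace $\mathcal U\subset\mathbb R^n$ and a semialgebraic set $\mathcal V'\subset\mathcal V$ with the following property. For every $A\in\mathcal V$ and almost every $v\in\mathbb R^m$, the rule applied to $(v,Av)$ gives*

$$A\in\mathcal V',\qquad \mathcal R(A'-A)\subset\mathcal U\ \text{ for all }A'\in\mathcal V',\qquad \dim\mathcal V'\le\dim\mathcal V-\dim\mathcal U. \tag{2.1}$$

**Proof.** Let $\ell=\dim\mathcal V$ and $\varphi(A,v)=(v,Av)$. We construct semialgebraic sets $\mathcal I_0\supset\mathcal I_1\supset\cdots$ whose slices $\{v:(A,v)\in\mathcal I_j\}$ are open, starting from $\mathcal I_0=\mathcal V\times\mathbb R^m$. If $\mathcal I_j$ is nonempty, put

$$\Gamma_j=\varphi(\mathcal I_j),\qquad p_j=\dim\Gamma_j,\qquad F_j(v,w)=\{A':(A',v)\in\mathcal I_j,\ A'v=w\}.$$

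Let $S_j$ consist of those $z\in\Gamma_j$ for which either $\Gamma_j$ is not a $C^1$ submanifold of dimension $p_j$ near $z$, or $\dim F_j(z)>\ell+m-p_j$. By (F1) and (F2), $\dim S_j<p_j$. Define

$$D_j(A)=\{v:(A,v)\in\mathcal I_j,\ \varphi(A,v)\in S_j\},\qquad \mathcal I_{j+1}=\{(A,v):v\in\operatorname{int}D_j(A)\}.$$

Then $\Gamma_{j+1}\subset S_j$, so the sets $\Gamma_j\setminus S_j$ are disjoint and the $p_j$ decrease strictly. Since $m\le p_j\le m+n$, at most $n+1$ of the sets $\mathcal I_j$ are nonempty.

If $z=(v,w)$ lies in $\Gamma_j\setminus S_j$, let $T$ be the tangent space of $\Gamma_j$ at $z$. The rule returns

$$\mathcal V'=F_j(z),\qquad \mathcal U=\{u:(0,u)\in T\}.$$

For all other $z$ it returns $\mathcal V$ and $\mathbb R^n$.

Fix $A\in\mathcal V$, and let $v$ lie outside the null sets $D_j(A)\setminus\operatorname{int}D_j(A)$. Let $j$ be the largest index with $(A,v)\in\mathcal I_j$. Then $v\notin D_j(A)$. Hence $z=(v,Av)\in\Gamma_j\setminus S_j$ and $A\in\mathcal V'$.

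Let $A'\in\mathcal V'$. Its graph $\{(x,A'x):x\in\mathbb R^m\}$ is a linear space through $z$. Because the slices of $\mathcal I_j$ are open, a neighborhood of $z$ in this graph lies in $\Gamma_j$. Therefore the whole graph lies in $T$. Subtracting points of the graphs of $A'$ and $A$ gives $(0,(A'-A)x)\in T$ for all $x$, which is the second assertion.

Finally, $T$ contains a graph and so projects onto $\mathbb R^m$. Thus $\dim\mathcal U=p_j-m$, and the third assertion follows from $z\notin S_j$. □

By (F3), the rule is semialgebraic jointly in $(v,w)$ and in any parameters on which $\mathcal V$ depends. It can therefore be iterated, with Fubini's theorem controlling the exceptional sets. It can be evaluated by quantifier elimination, though not efficiently in general.

For an affine family $\mathcal V=A_0+\mathcal L$, only linear algebra is needed. One may take

$$\mathcal U=\mathcal Lv=\{Ev:E\in\mathcal L\},\qquad\mathcal V'=\{A'\in\mathcal V:A'v=w\}. \tag{2.2}$$

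Indeed, suppose $E\in\mathcal L$, $Ev=0$ and $Ex\notin\mathcal Lv$. For small $\varepsilon\ne0$, the space $\mathcal L(v+\varepsilon x)$ contains $Ex$ and a small perturbation of a basis of $\mathcal Lv$. This is impossible when $\dim\mathcal Lv$ is maximal, as it is for almost every $v$. This linear argument is classical in the theory of spaces of operators of bounded rank; see Flanders [11] and Brešar and Šemrl [3].

Lemma 2.1 tells us the matrix $PA$. The next lemma shows that the remaining rows need not be learned.

**Lemma 2.2.** *Suppose that a subspace $\mathcal U$ of dimension $r$ and the matrix $B=PA$ are known. Let $G\in\mathbb R^{m\times r}$ be Gaussian and put*

$$Z=(I-B^\dagger B)G,\qquad Y=AZ,\qquad M=B^\dagger+ZY^\dagger. \tag{2.3}$$

*Then, with probability one,*

$$(I-AM)\mathcal R(A)\subset\mathcal R(Y)\subset\mathcal N(I-AM). \tag{2.4}$$

**Proof.** The matrix $A$ maps $\mathcal N(B)$ onto $\mathcal U\cap\mathcal R(A)$, which has dimension at most $r$. Hence $\mathcal R(Y)=\mathcal U\cap\mathcal R(A)$ with probability one. Also, $B^\dagger$ vanishes on $\mathcal U$ because $\mathcal R(B)\subset\mathcal U^\perp$.

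If $y\in\mathcal R(A)$, then $Py\in\mathcal R(B)$, and $BZ=0$ gives $PAMy=BB^\dagger Py=Py$. Thus $(I-AM)y$ lies in $\mathcal U\cap\mathcal R(A)$. If $u\in\mathcal R(Y)$, then $AMu=YY^\dagger u=u$. □

**Algorithm 2.1.**

Input: an $L$-parameter family $\mathcal V_0=\mathcal V$, the integer $k=k(L)$, and a routine for forward products.

Output: a preconditioner $M$.

1. For $t=1,2,\dots$, draw a Gaussian vector $v_t$ and evaluate $Av_t$. Apply Lemma 2.1 to $\mathcal V_{t-1}$ to obtain $\mathcal U_t$ and $\mathcal V_t$. Put $r_t=\dim\mathcal U_t$, and leave the loop when $t+r_t\le k$.
2. Set $\mathcal U=\mathcal U_t$ and $B=PA'$ for any $A'\in\mathcal V_t$.
3. Compute $M$ by (2.3).

**Theorem 2.3.** *Let $A$ be any member of an $L$-parameter family. With probability one, Algorithm 2.1 uses at most $k(L)$ forward products and returns a matrix $M$ that satisfies (1.4). For every $b$, the single further product $A(Mb)$ decides whether (1.1) is consistent. If it is, then*

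$$x=M(2b-AMb) \tag{2.5}$$

*is a solution, and GMRES with the preconditioner $M$ finds a solution in at most two steps.*

**Proof.** With probability one, (2.1) holds at every step. Then $A\in\mathcal V_t$, so $\dim\mathcal V_t\ge0$ and

$$r_1+\cdots+r_t\le L. \tag{2.6}$$

If the loop did not stop by step $k$, then $r_t\ge k+1-t$ for $1\le t\le k$. The sum of these numbers would be at least $k(k+1)/2>L$, contrary to (2.6). Hence the loop stops, and the algorithm uses $t+r_t\le k$ products.

By (2.1), $B=PA$. Lemma 2.2 gives (2.4) and therefore (1.4). Since $\mathcal R(Y)\subset\mathcal R(A)$, it also shows that $b\in\mathcal R(A)$ if and only if $b-AMb\in\mathcal R(Y)$. Finally, the vector (2.5) has residual $(I-AM)^2b$ and lies in the space (1.2) for $j=2$. □

No condition on the rank or index of $A$ is involved, although (2.5) need not be the solution of minimal norm. For a nonsingular matrix, the theorem gives

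$$A^{-1}=2M-MAM,\qquad \det A=1/\det M .$$

Thus, after $k$ products, each application of $A^{-1}$ costs one call of the routine for $A$.

**Example 2.1.** For a known sparsity pattern, the space $\mathcal U_t$ given by (2.2) is spanned by the axis vectors of the rows with at least $t$ free entries. Arrowhead matrices of large order $n$ have $r_1=r_2=n$ and $r_3=1$. Four forward products give $M$, whereas $n$ are needed to recover $A$.

The structure need not be known in advance. By a *linear program of length $L$* we mean a sequence of $L$ operations that starts from the entries of $v$. Each operation adds or subtracts two available quantities, or multiplies one by a real constant. The entries of $Av$ are selected from the resulting quantities.

**Corollary 2.4.** *Let $A$ be computed by some unknown linear program of length at most $L$, where $L\ge1$, and let (1.1) be consistent. With probability one, a solution can be found with at most $\sqrt{2L}+2$ forward products if $L$ is known, and with $O(\sqrt L)$ if it is not.*

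**Proof.** There are finitely many arrangements of the operations and outputs. For each, the matrix is a polynomial function of at most $L$ constants. The matrices in question therefore form an $L$-parameter family, and Theorem 2.3 applies.

If $L$ is unknown, try $k=1,2,4,\dots$ with the programs of length less than $k(k+1)/2$. Abandon any run of Algorithm 2.1 that would exceed $k$ products, and check each candidate (2.5) with one more product. The process ends no later than the first $k\ge k(L)$. □

## 3. Lower bounds for consistent systems

Each lower bound below is proved for a random member of a family. It then applies to every method that must succeed with probability greater than $1/2$ on each member. We may fix the random choices of the method. We may also assume that it uses all permitted products and that the vectors it multiplies by $A$ are orthonormal.

We use two known invariance properties. First, if $A$ is Haar distributed on the orthogonal group, then, given adaptively chosen products, it is a uniformly distributed isometry from the orthogonal complement of the inputs onto that of the outputs [9, Theorem 3.1]. Second, given adaptively chosen linear measurements of a Gaussian vector, its component orthogonal to them remains standard normal on that complement. This follows by induction on the number of measurements; compare [16].

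**Theorem 3.1.** *Let $k=k(L)$, and let $A$ be Haar distributed on the orthogonal matrices of order $k$, which form an $L$-parameter family. A method that uses at most $k-1$ forward products finds a matrix $M$ with (1.4) with probability at most $1/2$. The same holds for finding the solution of (1.1) for a fixed $b$.*

**Proof.** The family has dimension $k(k-1)/2\le L$. Let $z$ be a unit vector orthogonal to the $k-1$ inputs. Given the products, two matrices remain equally likely, namely $A$ and $A(I-2zz^{\mathrm T})$. Their determinants have opposite signs, while (1.4) forces $\det(AM)=1$. This proves the first assertion.

The two matrices give the same solution only if $b$ lies in the span of the outputs. Each output is uniformly distributed on the unit sphere of a space of dimension at least two, and only two points of this sphere would bring $b$ into the span. That event therefore has probability zero. □

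The second assertion is an exact-arithmetic form of [9, Theorem 3.3]. Combined with Theorem 2.3, the first shows that, for the construction of $M$, no family of dimension $k(k-1)/2$ is harder than the orthogonal group of order $k$, however large its matrices are.

**Theorem 3.2.** *Let $j=k(L)-1\ge1$, and let $A$ have the standard normal distribution on the symmetric matrices of order $j$ with the Frobenius inner product. These matrices form an $L$-parameter family. For fixed $b$, a method that uses at most $j-1$ products with $A$ or $A^{\mathrm T}$ solves (1.1) with probability zero.*

**Proof.** Let $\mathcal X_i$ be the span of the first $i$ inputs $v_1,\dots,v_i$. Given the earlier products, $Av_i$ has a density on a translate of $\mathcal X_{i-1}^\perp$. In particular, $v_i^{\mathrm T}Av_i$ has a density. By induction, the compression of $A$ to $\mathcal X_i$ is almost surely nonsingular, so $A\mathcal X_i\cap\mathcal X_i^\perp=\{0\}$.

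Let $i\le j-1$. If $b\in A\mathcal X_i\setminus A\mathcal X_{i-1}$, then $Av_i$ lies in the known space $A\mathcal X_{i-1}+\mathrm{span}\{b\}$. This space meets $\mathcal X_{i-1}^\perp$ in dimension at most one, whereas $\dim\mathcal X_{i-1}^\perp\ge2$. The event has probability zero, and hence $b\notin A\mathcal X_{j-1}$ almost surely.

After the last product, $A=A_0+\tau zz^{\mathrm T}$, where $A_0$ is known, $z$ spans $\mathcal X_{j-1}^\perp$ and $\tau$ is normally distributed. A vector $x$ that solves (1.1) for two values of $\tau$ lies in $\mathcal X_{j-1}$. This would give $b\in A\mathcal X_{j-1}$. □

The worst-case cost of one consistent system is thus $k$ or $k+1$ without the transpose, and at least $k-1$ with it.

## 4. Bounds for the backward error

In this section $A$ is square and need not belong to the family. A product with $v$ returns $Av+f$, where $\|f\|\le\eta\|v\|$ for a known $\eta>0$. The error $f$ may depend arbitrarily on the present and earlier inputs. We bound $\|b-Ax\|/\|x\|$, which is the norm of the smallest perturbation of $A$ that makes $x$ an exact solution.

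The first lemma replaces Lemma 2.2.

**Lemma 4.1.** *Given $\widehat A\in\mathbb R^{n\times n}$ and a subspace $\mathcal U$ of dimension $r$, at most $r+1$ inexact products yield a vector $x$ with*

$$\|b-Ax\|\le\big(\|P(A-\widehat A)\|+2\sqrt n\,\eta\big)\|x\|.$$

**Proof.** Let the $p\le r+1$ columns of $W$ be an orthonormal basis of $\mathcal U+\mathrm{span}\{b\}$. The space $\{x:\widehat Ax\in\mathcal R(W)\}$ has dimension at least $p$. Let $Z$ consist of $p$ orthonormal vectors in it. The products return $Y$ with $\|Y-AZ\|\le\sqrt p\,\eta$.

By raising small singular values, choose a nonsingular $H$ with $\|H-W^{\mathrm T}Y\|\le\eta$. Put $y=H^{-1}W^{\mathrm T}b$ and $x=Zy$. Then

$$W^{\mathrm T}(b-Ax)=(H-W^{\mathrm T}AZ)y,\qquad (I-WW^{\mathrm T})(b-Ax)=-(I-WW^{\mathrm T})(A-\widehat A)x.$$

The first vector has norm at most $(1+\sqrt p)\eta\|x\|$, and the second at most $\|P(A-\widehat A)\|\,\|x\|$. □

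We next need a quantitative form of (2.2). Let $B_1,\dots,B_L$ be a Frobenius-orthonormal basis of a linear space $\mathcal L\subset\mathbb R^{n\times n}$, and write

$$E(\theta)=\sum_i\theta_iB_i,\qquad J(v)=[B_1v,\dots,B_Lv],\qquad J_j=J(e_j).$$

Let $v_1,\dots,v_t$ be independent standard *complex* normal vectors, with $\mathbb E\,v_iv_i^*=I$. Define

$$H=\eta^2I+\sum_{i=1}^tJ(v_i)^*J(v_i),\qquad \Pi=J(v_t)H^{-1}J(v_t)^*,\qquad \Theta=\sum_{j=1}^n\operatorname{tr}\big((I-\Pi)J_jH^{-1}J_j^*\big).$$

Then $0\preceq\Pi\preceq I$ and $\Theta\ge0$.

**Lemma 4.2.** *We have $\mathbb E\,\Theta=\mathbb E\operatorname{tr}\Pi\le L/t$. Moreover, for all $\theta$,*

$$\|(I-\Pi)^{1/2}E(\theta)\|_F^2\le\Theta\;\theta^*H\theta. \tag{4.1}$$

**Proof.** The $t$ numbers $\operatorname{tr}(J(v_i)H^{-1}J(v_i)^*)$ are identically distributed and have sum at most $L$. Hence $\mathbb E\operatorname{tr}\Pi\le L/t$.

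Write $v_t=(\zeta_1,\dots,\zeta_n)^{\mathrm T}$ and $J=J(v_t)=\sum_j\zeta_jJ_j$. Then $\operatorname{tr}\Pi=\sum_j\bar\zeta_jg_j$, where $g_j=\operatorname{tr}(H^{-1}J_j^*J)$. Gaussian integration by parts gives $\mathbb E\,\bar\zeta_jg_j=\mathbb E\,\partial g_j/\partial\zeta_j$, with the Wirtinger derivative. It applies because $H\succeq\eta^2I$, so that $g_j$ and its derivatives grow at most polynomially. Since $\partial J^*/\partial\zeta_j=0$, we have $\partial H/\partial\zeta_j=J^*J_j$ and

$$\frac{\partial g_j}{\partial\zeta_j}=\operatorname{tr}(H^{-1}J_j^*J_j)-\operatorname{tr}(H^{-1}J^*J_jH^{-1}J_j^*J)=\operatorname{tr}\big((I-\Pi)J_jH^{-1}J_j^*\big).$$

Summation over $j$ gives $\mathbb E\operatorname{tr}\Pi=\mathbb E\,\Theta$.

The $j$th column of $E(\theta)$ is $J_j\theta$, and

$$\|(I-\Pi)^{1/2}J_j\theta\|^2\le\|(I-\Pi)^{1/2}J_jH^{-1/2}\|_F^2\;\theta^*H\theta.$$

Summing these inequalities proves (4.1). □

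**Theorem 4.3.** *Let $\mathcal L\subset\mathbb R^{n\times n}$ be a linear space of dimension $L\ge1$. Let $\|A\|_F\le1$, and let $\delta$ be the Frobenius distance from $A$ to $\mathcal L$. With probability at least $2/3$, at most $41\sqrt L$ inexact forward products yield a vector $x$ with*

$$\|b-Ax\|\le25\sqrt L\,(\delta+\sqrt n\,\eta)\,\|x\|.$$

*The remaining work consists of standard matrix computations of size polynomial in $n$.*

**Proof.** Put $\gamma=\delta+\sqrt n\,\eta$ and $t=\lceil\sqrt L\rceil$. Two real products give $y_i$ with $\|y_i-Av_i\|\le\eta\|v_i\|$. Let $\hat\theta\in\mathbb R^L$ minimize

$$\Phi(\theta)=\sum_{i=1}^t\|y_i-J(v_i)\theta\|^2+\eta^2\|\theta\|^2,$$

and set $\widehat A=E(\hat\theta)$. Let $A_*=E(\theta_*)$ be the orthogonal projection of $A$ onto $\mathcal L$, so that $\|\theta_*\|\le1$. Since $\Phi$ is quadratic and nonnegative,

$$(\theta_*-\hat\theta)^{\mathrm T}H(\theta_*-\hat\theta)=\Phi(\theta_*)-\Phi(\hat\theta)\le\Phi(\theta_*).$$

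Furthermore, $\mathbb E\,\Phi(\theta_*)\le2t\delta^2+2tn\eta^2+\eta^2\le3t\gamma^2$. By Lemma 4.2 and Markov's inequality, the bounds

$$\operatorname{tr}\Pi\le9L/t,\qquad\Theta\le9L/t,\qquad\Phi(\theta_*)\le27t\gamma^2$$

hold together with probability at least $2/3$.

Let $\mathcal U$ be spanned by the real and imaginary parts of the eigenvectors of $\Pi$ with eigenvalues greater than $1/2$. Then $\dim\mathcal U\le4\operatorname{tr}\Pi\le36\sqrt L$ and $P\preceq2(I-\Pi)$. By (4.1),

$$\|P(A_*-\widehat A)\|_F^2\le2\Theta\,\Phi(\theta_*)\le486L\gamma^2.$$

Lemma 4.1 gives a backward error of at most $\sqrt{486L}\,\gamma+2\gamma\le25\sqrt L\,\gamma$. The number of products is at most $2t+36\sqrt L+1\le41\sqrt L$. □

The number of products in Theorem 4.3 depends neither on $n$, nor on the accuracy, nor on the condition number. Nonlinear families can be treated through finite nets. The next proof starts with the one-sided selection used in [1], but takes far too few products to approximate $A$. It then applies the randomized range finder of [14] to the error.

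**Theorem 4.4.** *Let $\mathcal F\subset\mathbb R^{n\times n}$ have $N$ members, and let $\delta$ be the Frobenius distance from $A$ to $\mathcal F$. Put $t=\lceil\sqrt{5\ln(12N)}\,\rceil$. With probability at least $2/3$, at most $5t+1$ inexact forward products yield a vector $x$ with*

$$\|b-Ax\|\le C(\delta+\sqrt n\,\eta)\|x\|,$$

*where $C$ is an absolute constant.*

**Proof.** If $t\ge n$, apply Lemma 4.1 with $\mathcal U=\mathbb R^n$. Assume $t<n$, and put $\gamma=\delta+\sqrt n\,\eta$. For a matrix $E$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, let $\tau(E)^2=\sum_{i>t}\sigma_i^2$. We claim that for fixed $E$ and Gaussian $\Omega\in\mathbb R^{n\times t}$,

$$\Pr\{\|E\Omega\|_F^2<t\,\tau(E)^2/4\}\le e^{-t^2/5}. \tag{4.2}$$

We may assume that $a=\tau(E)^2/t>0$. The numbers $a_i=\min\{\sigma_i^2/a,1\}$ have sum at least $t$. To see this, use the indices $i\le t$ if $\sigma_t^2\ge a$, and the indices $i>t$ otherwise. Since $1+a_i\ge2^{a_i}$,

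$$\mathbb E\exp\big(-\|E\Omega\|_F^2/(2a)\big)=\prod_i(1+\sigma_i^2/a)^{-t/2}\le2^{-t^2/2}.$$

Markov's inequality bounds the probability in (4.2) by $e^{t^2/8}2^{-t^2/2}\le e^{-t^2/5}$.

Let $Y$ be the computed value of $A\Omega$. Choose $\widehat A\in\mathcal F$ to minimize $\|Y-\widehat A\Omega\|_F$, and put $E=A-\widehat A$. If $A_*\in\mathcal F$ is closest to $A$, then

$$\|E\Omega\|_F\le\|(A-A_*)\Omega\|_F+2\eta\|\Omega\|_F.$$

The right-hand side has mean at most $2\sqrt t\,\gamma$. Markov's inequality, together with (4.2) for all $N$ differences $A-A'$, $A'\in\mathcal F$, gives $\tau(E)\le48\gamma$ with probability at least $5/6$.

Now draw a new Gaussian matrix $\Omega'\in\mathbb R^{n\times2t}$ and compute $Y'=A\Omega'+F$, where $F$ contains the errors. Set $\mathcal U=\mathcal R(Y'-\widehat A\Omega')$. Let $V$ contain the first $t$ right singular vectors of $E$, and put $E_2=E(I-VV^{\mathrm T})$ and $G=V^{\mathrm T}\Omega'$. From $P(E\Omega'+F)=0$ we obtain $PEV=-P(E_2\Omega'+F)G^\dagger$. Therefore

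$$\|PE\|\le\tau(E)+\big(\|E_2\Omega'\|_F+\eta\|\Omega'\|_F\big)\|G^\dagger\|.$$

Given $E$, the factor in parentheses has mean at most $\sqrt{2t}\,(\tau(E)+\sqrt n\,\eta)$. The Gaussian $t\times2t$ matrix $G$ satisfies $\mathbb E\|G^\dagger\|\le e\sqrt{2/t}$ by [14, Proposition 10.2]. With probability at least $5/6$, neither factor exceeds twelve times its bound. Thus $\|PE\|=O(\gamma)$ with probability at least $2/3$. Lemma 4.1 finishes the proof with at most $2t+1$ further products. □

The image of the unit ball of $\mathbb R^L$ under a map with Lipschitz constant $K$ has a $\delta$-net with at most $(1+2K/\delta)^L$ points. For its members, Theorem 4.4 gives a backward error of order $\delta+\sqrt n\,\eta$ from $O(\sqrt{L\log(2+K/\delta)})$ forward products.

## 5. Application to inconsistent and overdetermined systems

We return to exact products. It is shown in [5, Theorem 3.2] that range restricted GMRES finds $x^\dagger$ when $A$ is range symmetric. The same hypothesis preserves the square-root law.

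**Theorem 5.1.** *Let $A$ be a range symmetric member of an $L$-parameter family. With probability one, after $3k(L)$ forward products, the minimal norm least-squares solution can be computed for any $b$ with five further forward products.*

**Proof.** The cubes of the members form an $L$-parameter family, so Algorithm 2.1 can be applied to $A^3$. Since $A$ is injective on $\mathcal R(A)=\mathcal N(A)^\perp$, the system $A^3y=Ab$ is consistent. Forming $Ab$, solving by (2.5) and forming $x=Ay$ take five products.

As in [5], $Ax-b\in\mathcal N(A)=\mathcal N(A^{\mathrm T})$ and $x\in\mathcal R(A)=\mathcal R(A^{\mathrm T})$. Hence $x=x^\dagger$. □

Without range symmetry, the cost depends on how many transposed products are available.

**Theorem 5.2.** *Let $A$ belong to an $L$-parameter family, and allow $s\ge0$ transposed products. Each of the following holds with probability one.*

(a) *At most $\lfloor L/(s+1)\rfloor+1$ forward products suffice to determine $A$, and hence $x^\dagger$.*

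(b) *If $\dim\mathcal N(A^{\mathrm T})\le s$, then $k(L)+1$ forward products suffice to find a least-squares solution.*

**Proof.** (a) Run the loop of Algorithm 2.1 until $r_t\le s$. By (2.6), this happens for some $t\le\lfloor L/(s+1)\rfloor+1$. Then $PA$ is known, and products of $A^{\mathrm T}$ with a basis of $\mathcal U_t$ give $(I-P)A$.

(b) Run Algorithm 2.1 and consider $K=(I-YY^\dagger)(I-AM)$. By (2.4), $KA=0$. Since $\mathcal R(Y)\subset\mathcal R(A)$, we also have $K^{\mathrm T}y=y$ for $y\in\mathcal N(A^{\mathrm T})$. Thus $\mathcal R(K^{\mathrm T})=\mathcal N(A^{\mathrm T})$.

An application of $K^{\mathrm T}$ costs one transposed product, and the images of $s$ Gaussian vectors almost surely span $\mathcal N(A^{\mathrm T})$. Subtract from $b$ its orthogonal projection onto this space, and solve the resulting consistent system by (2.5). □

Part (a) extends to all semialgebraic families the device, familiar for sparse Jacobians [8], of reserving transposed products for dense rows. We now show that it is sharp for $s=0$ and within one product of the optimum for all $s$, even if only one least-squares solution is wanted.

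**Example 5.1.** Let $w$ be uniformly distributed on the unit sphere of $\mathbb R^{L+1}$, and let

$$A=\begin{bmatrix}I_{L+1}\\ w^{\mathrm T}\end{bmatrix},\qquad b=\begin{bmatrix}0\\1\end{bmatrix}.$$

The family has dimension $L$, the condition number is at most $\sqrt2$, and $x^\dagger=w/2$. After $j\le L$ forward products, the component of $w$ orthogonal to the inputs is almost surely nonzero, and its conditional distribution is symmetric about the origin. A method therefore finds $x^\dagger$ with probability at most $1/2$. Moreover, every output $x$ satisfies

$$\mathbb E\|x-x^\dagger\|^2\ge\Big(1-\frac{j}{L+1}\Big)\|x^\dagger\|^2.$$

Related obstructions appear in [12, Section 8].

**Theorem 5.3.** *Let $q=\lfloor L/(s+1)\rfloor\ge1$, let $W\in\mathbb R^{(s+1)\times q}$ be Gaussian, and let $c\ne0$ be fixed. Put*

$$A=\begin{bmatrix}I_q\\W\end{bmatrix},\qquad b=\begin{bmatrix}0\\c\end{bmatrix}.$$

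*The matrices $A$ form an affine $L$-parameter family. A method that uses at most $q-1$ forward and $s$ transposed products finds the least-squares solution with probability zero.*

**Proof.** Products with $A$ and $A^{\mathrm T}$ are equivalent to products with $W$ and $W^{\mathrm T}$. As in Section 3, assume that the method is deterministic, uses all its products, and has orthonormal inputs of each kind. Let $\mathcal C_j\subset\mathbb R^{s+1}$ be the span of the first $j$ inputs to $W^{\mathrm T}$. With $\rho=c-Wx^\dagger$, the normal equations read

$$x^\dagger=W^{\mathrm T}\rho,\qquad (I+WW^{\mathrm T})\rho=c.$$

We show by induction that $\rho\notin\mathcal C_j$ almost surely for $0\le j\le s$. For $j=0$ this follows from $c\ne0$.

Consider the moment when the $j$th input to $W^{\mathrm T}$ has been chosen but not yet multiplied. Let $v$ be a unit vector orthogonal to the forward inputs so far. Condition on the history and on $W(I-vv^{\mathrm T})$. Then $w=Wv$ is a fixed vector plus a standard normal vector $\xi$ in $\mathcal C_{j-1}^\perp$, a space of dimension at least two. Also $I+WW^{\mathrm T}=H^{-1}+ww^{\mathrm T}$ for a fixed positive definite $H$, and so

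$$\rho=Hc-\frac{c^{\mathrm T}Hw}{1+w^{\mathrm T}Hw}\,Hw.$$

Choose $0\ne u\in\mathcal C_j^\perp$. If $\rho\in\mathcal C_j$ has positive conditional probability, then

$$(u^{\mathrm T}Hc)(1+w^{\mathrm T}Hw)=(u^{\mathrm T}Hw)(c^{\mathrm T}Hw) \tag{5.1}$$

is a polynomial identity in $\xi$. There is a nonzero $\xi_0\in\mathcal C_{j-1}^\perp$ with $u^{\mathrm T}H\xi_0=0$. Comparing the quadratic terms of (5.1) at $\xi_0$ gives $u^{\mathrm T}Hc=0$.

The polynomial $u^{\mathrm T}Hw$ is not zero, because $u\in\mathcal C_{j-1}^\perp$ and $u^{\mathrm T}Hu>0$. Hence $c^{\mathrm T}Hw$ vanishes identically, and it follows that $\rho=Hc\in\mathcal C_{j-1}$. By the induction hypothesis, this occurs with probability zero. The induction is complete.

After all products, $W=W_0+\tau uv^{\mathrm T}$. Here $W_0$ and the unit vectors $u,v$ are known, $u$ spans $\mathcal C_s^\perp$, and $\tau$ is standard normal. If the output $x$ is correct with positive conditional probability, then $x=W^{\mathrm T}(c-Wx)$ identically in $\tau$. The coefficient of $\tau^2$ gives $v^{\mathrm T}x=0$, so $\rho=c-W_0x$. The coefficient of $\tau$ then gives $u^{\mathrm T}\rho=0$. Thus $\rho\in\mathcal C_s$, an event of probability zero. □

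The matrices of Theorem 5.3 have $\dim\mathcal N(A^{\mathrm T})=s+1$, so the threshold in Theorem 5.2(b) is exact. For full-rank systems with $d$ more equations than unknowns, $d$ transposed products bring the number of forward products down to at most $\sqrt{2L}+2$. With $d-1$ transposed products, $\lfloor L/d\rfloor$ can be necessary. Appending zero columns, as in [5, Section 5], gives the same lower bounds for square singular systems.

## 6. Conclusion

For a known $L$-parameter family, and in exact arithmetic, the worst-case cost of solving a consistent system is $\sqrt{2L}+O(1)$ products, with or without the transpose. The worst-case cost of a transpose-free least-squares solution is $L+1$. For square matrices near a linear family, a square-root bound is attained by ordinary matrix computations and tolerates errors in the products.

The lower bounds concern the hardest family of a given dimension, and particular families can be much easier. It remains open which nonlinear families allow the square-root bound to be attained with polynomial work.

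## References

[1] N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco, D. Persson, Query efficient structured matrix learning, arXiv:2507.19290, 2025.

[2] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[3] M. Brešar, P. Šemrl, On locally linearly dependent operators and derivations, Trans. Amer. Math. Soc. 351 (1999) 1257–1275.

[4] P.N. Brown, H.F. Walker, GMRES on (nearly) singular systems, SIAM J. Matrix Anal. Appl. 18 (1997) 37–51.

[5] D. Calvetti, B. Lewis, L. Reichel, GMRES-type methods for inconsistent systems, Linear Algebra Appl. 316 (2000) 157–169.

[6] T.F. Chan, T.P. Mathew, The interface probing technique in domain decomposition, SIAM J. Matrix Anal. Appl. 13 (1992) 212–238.

[7] J. Chiu, L. Demanet, Matrix probing and its conditioning, SIAM J. Numer. Anal. 50 (2012) 171–193.

[8] T.F. Coleman, A. Verma, The efficient computation of sparse Jacobian matrices using automatic differentiation, SIAM J. Sci. Comput. 19 (1998) 1210–1233.

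[9] M. Dereziński, E.N. Epperly, R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.

[10] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996) 497–540.

[11] H. Flanders, On spaces of linear transformations with bounded rank, J. London Math. Soc. 37 (1962) 10–16.

[12] D. Halikias, M.E. Hochstenbach, A. Townsend, Transpose-free linear algebra, arXiv:2606.01335, 2026.

[13] D. Halikias, A. Townsend, Structured matrix recovery from matrix-vector products, Numer. Linear Algebra Appl. 31 (2024) e2531.

[14] N. Halko, P.G. Martinsson, J.A. Tropp, Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions, SIAM Rev. 53 (2011) 217–288.

[15] Y. Saad, M.H. Schultz, GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems, SIAM J. Sci. Statist. Comput. 7 (1986) 856–869.

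[16] M. Simchowitz, A. El Alaoui, B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, in: Proc. 50th ACM Symposium on Theory of Computing, 2018, pp. 1249–1259.
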